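# Frozen Probes: Optimal Depth-independent Precomputation for Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial-aware neural networks (SaNN) aggregate features once, before training, and afterwards learn only a readout for each simplex. Their guarantee concerns telling complexes apart. It does not say how much must be stored for a readout to reproduce what a message-passing network computes. We determine this amount. Let the input features lie in the unit ball of $\mathbb R^d$, and let $\Lambda$ be the layerwise Euclidean Lipschitz bound of an architecture. For every data distribution, $40d\Lambda^2/\varepsilon^2$ precomputed bits per simplex determine the embeddings of *all* networks with that architecture to root-mean-square error $\varepsilon$. There is no further dependence on the depth, width or parameter count of the network, or on the size, order or density of the complex. The bound is optimal up to a constant. For networks with scalar outputs and $q$ bits of weights, $\tilde\Theta(qd\Lambda^2/\varepsilon^2)$ bits give the guarantee on every simplex of every complex. We also obtain the optimal exponent in the sample complexity of Lipschitz message passing. Euclidean geometry is essential: for layers that are Lipschitz in the maximum norm, the required memory is a tower of exponentials in the depth.

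## 1 Introduction

Graph neural networks embed a node by alternating neighborhood aggregation with learned nonlinear maps. Simplicial neural networks (SNNs) do the same for edges, triangles and higher-order simplices. With injective layers, they match the simplicial Weisfeiler-Lehman (SWL) test (Bodnar et al., 2021). Training them is expensive because every change of the weights requires a new pass through the complex, and the neighborhood of one simplex can grow exponentially with the number of layers.

Gurugubelli & Chepuri (2024) proposed SaNN to avoid these passes. SaNN stores a vector of aggregated features for each simplex and trains multi-layer perceptrons (MLPs) on it. Its aim is to keep the power of message passing at a cost that does not grow with the size or density of the complex. Its authors prove that SaNN matches the SWL test when all its component functions are injective.

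Injectivity leaves the cost unresolved. Lossless features need exponentially many bits in the depth, even on graphs of bounded degree (Chen et al., 2021). Prediction needs only approximate embeddings, so we ask:

> How many bits must be precomputed per simplex so that, whatever weights are chosen later, the embedding of the simplex can be recovered from those bits alone?

Already for one layer, the answer can be of order $d/\varepsilon^2$, because an average of $1/\varepsilon^2$ messages can reveal most of its terms. One would expect this factor to be paid again at every layer. We show that it is paid only once.

**Contributions:**

- We construct label-free features from a set of frozen networks, called *probes*. With $O(d\Lambda^2/\varepsilon^2)$ bits per simplex, they reproduce every network of a given architecture (Theorem 4.1). No precomputation does better (Theorem 4.2).
- For finitely many networks, we give deterministic features of nearly optimal size that are accurate on all complexes (Theorem 4.3).
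- We show that the memory becomes a tower of exponentials if the Euclidean norm is replaced by the maximum norm (Theorem 4.4).
- We prove a depth-independent guarantee for untrained random probes (Proposition 4.5). We also show that the worst-case sample complexity of Lipschitz message passing is $\exp(\Theta(d\Lambda^2/\varepsilon^2))$ (Corollary 4.6).

All results apply to graphs as a special case. They concern memory and sample size. We do not prove that the features and readouts of Theorems 4.1 and 4.3 can be found in polynomial time.

**Related Works:** SGC (Wu et al., 2019), SIGN (Frasca et al., 2020) and SaNN precompute linear aggregations. Chen et al. (2021) exhibit node functions that message passing computes and graph-augmented MLPs cannot. Rubio-Madrigal & Burkholz (2026) find that fixed aggregations are competitive in practice. They also give a lossless fixed aggregator, which is discontinuous and numerically brittle.

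A sampled neighborhood (Hamilton et al., 2017) is another feature that does not depend on the weights. Evaluating a network on it is a nested Monte Carlo problem, and the estimators of Rainforth et al. (2018) and Syed & Wang (2023) use exponentially many samples in the depth. A third approach equips graphs with metrics under which all networks are continuous (Chuang & Jegelka, 2022; Böker et al., 2023). For dense graphs, Levie (2023) obtains covering numbers that are doubly exponential in $1/\varepsilon^2$, and Amran et al. (2026) extend this program to sparse graphs. To our knowledge, no earlier work gives precomputed features for general Lipschitz message passing whose size is polynomial in $d\Lambda/\varepsilon$ at every depth.

Our proofs use several established ideas. Gaussian widths are commonly propagated through the layers of a network (Bartlett & Mendelson, 2002; Maurer, 2016; see also Golowich et al., 2018). Those arguments fix the inputs and vary the weights. Our main step is to fix several networks and vary the *complex*, which then plays the part of the weights. Decomposing a distribution through noisy Gaussian observations follows Eldan (2020) and El Alaoui & Montanari (2022). Our greedy selection resembles partition theorems for classes of bounded VC dimension (Chazelle & Welzl, 1989). The connection between coding and the Wills functional is developed by Mourtada (2023), and our quantizer is a likelihood encoder (Song et al., 2016). In Theorem 4.3, the counting argument is that of Rudelson & Vershynin (2006), and the lower bound is analogous to one of Liberty et al. (2016).

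## 2 Background

**Simplicial Complexes:** A simplicial complex is a finite family of nonempty sets that is closed under taking nonempty subsets. A member with $k+1$ elements is a $k$-simplex. Each simplex $\sigma$ carries a feature $\mathbf X[\sigma]\in\mathbb R^d$ with $\|\mathbf X[\sigma]\|\le1$. Norms are Euclidean unless stated otherwise, and measurability is assumed throughout.

A *site* is an object to which a network attaches a vector: a $k$-simplex, a pair of adjacent simplices, or the whole complex. An *aggregator* $\mathbf A$ assigns to each attributed complex a matrix whose rows and columns are indexed by sites of prescribed kinds. It may depend arbitrarily on the complex and its features, but not on the trainable maps. We work in any one of three settings.

| Setting | Each row of an aggregator | Trainable maps |
|---|---|---|
| Mean | nonnegative, with sum $1$ | arbitrary |
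| Normalized sum | nonnegative, with sum at most $1$ | fix the origin |
| Oriented | absolute values have sum at most $1$ | odd |

In the mean setting, an empty neighborhood is represented by a dummy site. Odd maps are also the condition under which SaNN is orientation equivariant.

**Simplicial Neural Networks:** An *architecture* is a finite expression built by the following rules, which also define its *gain* $\Lambda$.

| Expression | Meaning | Gain |
|---|---|---|
| $\mathbf X$ | features of the simplices of one order | $1$ |
| $\phi(E)$ | a trainable map with budget $\lambda$, applied at each site | $\lambda\,\Lambda(E)$ |
| $\mathbf A E$ | aggregation | $\Lambda(E)$ |
| $E+E'$ | sum at each site | $\Lambda(E)+\Lambda(E')$ |

A *network* of the architecture is obtained by choosing all hidden dimensions and, for every $\phi$, any Lipschitz map whose constant is within the budget. Concatenation is a sum of two isometric embeddings. The rules therefore cover skip connections, messages that depend on both endpoints, and global pooling. Shared weights are a special case.

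An *instance* $\omega$ is an attributed complex together with one output site. We write $H(\omega)$ for the embedding that a network $H$ assigns to it, and use lowercase $h$ for networks with scalar outputs.

## 3 The Proposed Model

Fix an architecture of gain $\Lambda$, a set $\mathcal H$ of its networks, a distribution $\mathcal D$ of instances, and an accuracy $\varepsilon$. The set $\mathcal H$ may contain all networks of all widths.

**Selecting Probes:** Suppose that $H_1,\dots,H_i\in\mathcal H$ have been chosen, starting with $i=0$. For $\omega\sim\mathcal D$ and independent standard Gaussian vectors $N_j$, let
$$Y_j=\frac{H_j(\omega)}{2\Lambda}+N_j,\qquad j=1,\dots,i.$$
If some $H\in\mathcal H$ satisfies
$$\mathbb E\,\big\|H(\omega)-\mathbb E[H(\omega)\mid Y_1,\dots,Y_i]\big\|^2>\varepsilon^2/2, \tag{1}$$
then set $H_{i+1}=H$ and repeat. Otherwise stop and put $m=i$. No labels are used.

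**Precomputing Features:** The probes are now frozen. For each instance, compute
$$z(\omega)=\big(H_1(\omega),\dots,H_m(\omega)\big).$$
To compress this vector, we use a *codebook* of $2^s$ vectors $c_j$ and scalars $b_j$. We store one index $J$, drawn according to
$$\Pr[J=j\mid\omega]\ \propto\ \exp\big(\langle c_j,z(\omega)\rangle+b_j\big). \tag{2}$$

**Learning from Precomputed Features:** A readout is trained on $z(\omega)$ or on $J$. The complex is not visited again.

**Computational Complexity:** Selection makes at most $m+1$ searches for a network satisfying (1). Computing $z$ takes $m$ forward passes through a complex, and the stored index occupies $s$ bits per simplex. The searches, the codebook and the readout may be exponentially expensive.

## 4 Theoretical Characterization

Our main theorem bounds $m$ and $s$.

**Theorem 4.1.** *Let $0<\varepsilon\le\Lambda$. For every $\mathcal H$ and $\mathcal D$, the selection stops with $m\le400\,d\Lambda^4/\varepsilon^4$ probes. Moreover, there is a codebook with*
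$$s\le 40\,d\Lambda^2/\varepsilon^2$$
*such that, for every $H\in\mathcal H$:*

*(a) some $1$-Lipschitz map $g_H$ satisfies $\mathbb E\|H(\omega)-g_H(z(\omega))\|^2\le\varepsilon^2$;*

*(b) some table $t_H$ satisfies $\mathbb E\|H(\omega)-t_H(J)\|^2\le\varepsilon^2$.*

The proof is in Appendices A and B. Consider the set of all values that $(H_1,\dots,H_m)$ takes at some layer, as the complex varies. Aggregation keeps these values in a convex hull, and taking a convex hull leaves Gaussian width unchanged. A trainable map multiplies the width by at most its Lipschitz constant. Hence $m$ noisy probes carry only $O(\sqrt{md})$ units of information, at any depth. Each probe satisfying (1) adds a fixed amount of information, so the selection must stop.

The same features serve all networks simultaneously, including networks trained after the features are fixed. The distribution may range over unboundedly many complexes of unbounded size, so the features cannot simply name the simplex.

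The next theorem shows that the bound on $s$ is optimal.

**Theorem 4.2.** *Let $d\ge1$ and $\varepsilon\le\Lambda/48$. There are an architecture of gain $\Lambda$ and a distribution on nodes of graphs with the following property. Any $s$-bit feature $J$, deterministic or randomized, that satisfies Theorem 4.1(b) for all scalar networks has*
$$s\ge10^{-4}d\Lambda^2/\varepsilon^2-2.$$
*If $d\ge4\log_2(\Lambda/\varepsilon)$, the architecture can be chosen to contain a single aggregation.*

We prove this in Appendix C. For such $d$, the deepest architecture of a given gain needs only a constant factor more memory than a single layer.

We can also remove the distribution. If the weights of a network are stored in $q$ bits, there are at most $2^q$ networks to serve.

**Theorem 4.3.** *Let $q\ge1$ be an integer, and let $\mathcal H$ consist of at most $2^q$ scalar networks of an architecture of gain $\Lambda$. For $0<\varepsilon\le\Lambda$, put*
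$$B=\big(q+\log_2(\Lambda/\varepsilon)\big)\,d\Lambda^2/\varepsilon^2.$$
*There are a deterministic feature $J(\omega)$ of $O(B\log^3(2B))$ bits and tables $t_h$ such that*
$$|h(\omega)-t_h(J(\omega))|\le\varepsilon\quad\text{for every }h\in\mathcal H\text{ and every instance }\omega.$$
*Conversely, there is an absolute constant $C$ such that, if $\varepsilon\le\Lambda/48$ and $C\log_2(d\Lambda/\varepsilon)\le q\le2^{d/2}\varepsilon^2/\Lambda^2$, then some such set of one-layer networks requires $\Omega(B)$ bits.*

The proof is in Appendix D. Neither upper bound follows from Lipschitz continuity alone. Put $\operatorname{tow}(1)=2$ and $\operatorname{tow}(L+1)=2^{\operatorname{tow}(L)}$.

**Theorem 4.4.** *Let $d=64$, and let $\mathbf A$ be the mean over the neighbors of a node. Consider the scalar networks*
$$\phi_L(\mathbf A\phi_{L-1}(\cdots\mathbf A\phi_0(\mathbf X)))$$
*whose maps are $1$-Lipschitz when all hidden spaces carry the maximum norm. For some distribution, any feature satisfying Theorem 4.1(b) for these networks with $\varepsilon=1/16$ has at least $\operatorname{tow}(L)$ bits.*

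We prove this in Appendix E. With Euclidean hidden spaces and the same parameters, Theorem 4.1 needs a constant number of bits.

### 4.1 An Example Architecture

Consider the generic SNN layer discussed by Gurugubelli & Chepuri (2024), with normalized aggregation matrices:
$$\mathbf H^{(l+1)}=\phi\Big(\sum_n\mathbf A_n\mathbf H^{(l)}\mathbf W_n^{(l)}\Big).$$
Here $n$ ranges over the self, upper, lower, boundary and coboundary adjacencies, and $\phi$ is $1$-Lipschitz. If the spectral norm of $\mathbf W^{(l)}_n$ has budget $\lambda_n^{(l)}$, then $\Lambda\le\prod_l\sum_n\lambda_n^{(l)}$. When the budgets in each layer have sum at most one, $40d/\varepsilon^2$ bits suffice at every depth. By comparison, the feature dimension of the example SaNN architecture grows by a factor of up to four at each hop. Unnormalized sums are covered by absorbing a degree bound into the budgets, which increases $\Lambda$.

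If it suffices to represent typical networks, the probes can be left untrained. Precomputation then consists of $m$ forward passes and nothing else.

**Proposition 4.5.** *Let $h_1,\dots,h_m$ be drawn independently from any distribution $\mu$ on the scalar networks of an architecture of gain $\Lambda$. Then*
$$\mathbb E\sup_{\omega,\omega'}\Big|\frac1m\sum_{i=1}^m|h_i(\omega)-h_i(\omega')|-\mathbb E_{h\sim\mu}|h(\omega)-h(\omega')|\Big|\le11\Lambda\sqrt{d/m},$$
*where the supremum is over all pairs of instances.*

Thus $O(d\Lambda^2/\varepsilon^2)$ random scalars measure how strongly a random network separates any two simplices of any two complexes.

### 4.2 Properties of the Model

**Equivariance:** The vector $z$ inherits the permutation and orientation equivariance of the probes. Suppose that the networks are orientation equivariant and that $\mathcal D$ is invariant under reversing the output simplex. Then $g_H$ may be replaced by its odd part. By the triangle inequality, this increases neither its error nor its Lipschitz constant.

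**Independence of the task:** Take any labels and any loss that is $1$-Lipschitz in the prediction. By Theorem 4.1, the best readout has risk at most $\varepsilon$ above that of the best network in $\mathcal H$.

**Generalization:** Compressibility also bounds the statistical complexity of the networks themselves.

**Corollary 4.6.** *Consider all networks of an architecture of gain $\Lambda$ that take values in $[-\Lambda,\Lambda]$, and a loss that is $1$-Lipschitz in the prediction. For $n\ge2$ independent labeled examples from any distribution,*
$$\mathbb E\sup_h\big(\mathrm{risk}(h)-\mathrm{empirical\ risk}(h)\big)\le20\Lambda\sqrt{d/\log_2n}.$$
*For the architectures of Theorem 4.2, any learner with expected absolute error at most $\varepsilon$ on every target network needs $2^{\Omega(d\Lambda^2/\varepsilon^2)-1}$ examples.*

Proposition 4.5 and Corollary 4.6 are proved in Appendix F.

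## 5 Conclusions

The memory needed to separate aggregation from training is $\Theta(d\Lambda^2/\varepsilon^2)$ bits per simplex. Depth affects it only through the gain, and the complex does not affect it at all. This gives a sharp approximation form of the memory goal behind SaNN. Two questions remain: which architectures admit features of this size with efficient encoders and readouts, and whether the logarithmic factor in Theorem 4.3 can be removed.

## A The Gaussian Width of Message Passing

The Gaussian width of a bounded set $R$ is $w(R)=\mathbb E\sup_{x\in R}\langle G,x\rangle$, where $G$ is a standard Gaussian vector. We write $\gamma$ for the density of $G$, and $\xi_i$ for independent uniform signs. We use four published results.

- **(T1)** If $\Phi$ is a $\lambda$-Lipschitz map between Euclidean spaces, then $w(\Phi(R))\le\lambda w(R)$. This is the Sudakov-Fernique inequality (Vershynin, 2018, Section 7.2).
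- **(T2)** For bounded $R$, we have $\int\sup_{x\in R}\gamma(y-x)\,dy=\mathbb E\exp\sup_{x\in R}\big(\langle G,x\rangle-\|x\|^2/2\big)\le e^{w(R)}$ (McMullen, 1991; Vitale, 1996).
- **(T3)** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun). So does a real-valued Lipschitz function on a subset of any metric space (McShane).
- **(T4)** For a class $\mathcal F$ and an i.i.d. sample $u_1,\dots,u_n$, the expected supremum of either one-sided deviation of empirical means from true means is at most $\frac2n\mathbb E\sup_f\sum_i\xi_if(u_i)$. Composing each $f(u_i)$ with a $1$-Lipschitz function does not increase this last quantity (Ledoux & Talagrand, 1991).

**Lemma A.1.** *Let $H_1,\dots,H_m$ be networks of one architecture of gain $\Lambda$. The range of each, over all instances, has diameter at most $2\Lambda$, and*
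$$w\big(\{(H_1(\omega),\dots,H_m(\omega)):\omega\text{ an instance}\}\big)\le\Lambda\sqrt{md}. \tag{3}$$
*For scalar networks,*
$$\mathbb E\sup_\omega\sum_i\xi_ih_i(\omega)\le\sqrt{\pi/2}\,\Lambda\sqrt{md}. \tag{4}$$

*Proof.* To each subexpression $E$, assign a set $R(E)$ of $m$-tuples of vectors:
$$R(\mathbf X)=\{(x,\dots,x):\|x\|\le1\},\qquad R(\phi(E))=(\phi_1\times\dots\times\phi_m)(R(E)),$$
$$R(\mathbf AE)=\operatorname{conv}R(E),\qquad R(E+E')=R(E)+R(E').$$
Here $\phi_i$ is the map that $H_i$ uses for $\phi$. By induction, every $R(E)$ contains the origin in the normalized-sum setting and is symmetric in the oriented setting.

We claim that $R(E)$ contains the tuple of values of $E$ under the $m$ networks, at every site of every complex. Only aggregation needs checking. All $m$ networks use the same row of $\mathbf A$, so the new tuple is a linear combination of tuples in $R(E)$ with that row as coefficients. In each of the three settings, such a combination lies in $\operatorname{conv}R(E)$.

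Now $w(R(\mathbf X))=\mathbb E\|G_1+\dots+G_m\|\le\sqrt{md}$. A product of $\lambda$-Lipschitz maps is $\lambda$-Lipschitz, so (T1) gives $w(R(\phi(E)))\le\lambda w(R(E))$. Width is unchanged by convex hulls and additive under Minkowski sums. These are the rules that define the gain, so (3) follows. Diameter obeys the same inequalities, and the case $m=1$ gives the first assertion.

For (4), write a standard Gaussian variable as $\xi_i|G_i|$ and apply Jensen's inequality, using $\mathbb E|G_i|=\sqrt{2/\pi}$. ∎

## B Proof of Theorem 4.1

**Lemma B.1.** *Let $U$ be a random vector whose range has diameter at most $1$, and let $N$ be an independent standard Gaussian vector. Then the mutual information, in nats, satisfies $I(U;U+N)\ge\frac15\mathbb E\|U-\mathbb EU\|^2$.*

*Proof.* Put $p_u=\gamma(\cdot-u)$ and $\bar p=\mathbb Ep_U$, and let $U'$ be an independent copy of $U$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Also, the mean of a random element of $L^2$ minimizes its expected squared distance. Therefore
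$$I(U;U+N)\ge\mathbb E\big\|\sqrt{p_U}-\sqrt{\bar p}\big\|_{L^2}^2\ge\tfrac12\mathbb E\big\|\sqrt{p_U}-\sqrt{p_{U'}}\big\|_{L^2}^2=\mathbb E\big[1-e^{-\|U-U'\|^2/8}\big].$$
Finally, $1-e^{-x/8}\ge x/10$ on $[0,1]$, and $\mathbb E\|U-U'\|^2=2\mathbb E\|U-\mathbb EU\|^2$. ∎

**The selection stops.** Suppose that $m$ probes have been chosen, and write $Y=(Y_1,\dots,Y_m)$. Given $\omega$, its density is $p(y\mid\omega)=\gamma(y-z(\omega)/2\Lambda)$. Put
$$W=\int\sup_\omega p(y\mid\omega)\,dy,\qquad Q(y)=\frac{\sup_\omega p(y\mid\omega)}W,\qquad r_y(\omega)=\frac{p(y\mid\omega)}{Q(y)}.$$
Then $Q$ is a probability density and $0<r_y\le W$. By (T2) and (3),
$$I(\omega;Y)\le\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\omega)\,\|\,Q\big)\le\ln W\le\tfrac12\sqrt{md}.$$

Apply Lemma B.1 to $U=H_i(\omega)/2\Lambda$, conditionally on $Y_1,\dots,Y_{i-1}$. The diameter condition holds by Lemma A.1. Averaging and using (1) gives
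$$I(\omega;Y_i\mid Y_1,\dots,Y_{i-1})\ge\frac{\varepsilon^2}{40\Lambda^2}.$$
By the chain rule, $m\varepsilon^2/(40\Lambda^2)\le\frac12\sqrt{md}$. Hence the selection stops, and
$$m\le400\,d\Lambda^4/\varepsilon^4,\qquad\ln W\le10\,d\Lambda^2/\varepsilon^2. \tag{5}$$

If $m=0$, constant readouts prove the theorem. Otherwise put $f_H(y)=\mathbb E[H(\omega)\mid Y=y]$. The stopping rule gives
$$\mathbb E\|H(\omega)-f_H(Y)\|^2\le\varepsilon^2/2\quad\text{for all }H\in\mathcal H. \tag{6}$$
The values of $f_H$ lie in the closed convex hull of the range of $H$, which has diameter at most $2\Lambda$.

**Part (a).** Let $g_H(z)=\mathbb E_Nf_H(z/2\Lambda+N)$. The error bound follows from (6) and Jensen's inequality. Two standard Gaussians whose means differ by $v$ have total variation distance at most $\|v\|$. Hence
$$\|g_H(z)-g_H(z')\|\le2\Lambda\cdot\frac{\|z-z'\|}{2\Lambda}=\|z-z'\|.$$

**Part (b).** We first choose a codebook without reference to $H$. Define
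$$\bar r_y=\mathbb E_\omega r_y(\omega),\qquad\kappa_y(\omega,\omega')=\frac{r_y(\omega)r_y(\omega')}{\bar r_y},\qquad\kappa=\int\kappa_y\,Q(y)\,dy.$$
We have $\int r_y(\omega)Q(y)\,dy=1$ for every $\omega$. Also,
$$\|r_y\|_{L^2(\mathcal D)}\le W,\qquad\|\kappa_y\|_{L^2(\mathcal D\otimes\mathcal D)}=\frac{\mathbb E_\omega r_y^2}{\bar r_y}\le W.$$
Draw $y_1,\dots,y_M$ independently from $Q$, and put $\rho=\frac1M\sum_jr_{y_j}$ and $\hat\kappa=\frac1M\sum_j\kappa_{y_j}$. These are averages of independent elements of Hilbert spaces. So each of $\alpha=\|\rho-1\|_{L^2}$ and $\beta=\|\hat\kappa-\kappa\|_{L^2}$ has expectation at most $W/\sqrt M$. Fix a draw with
$$\alpha+\beta\le2W/\sqrt M.$$
Set $\Pr[J=j\mid\omega]=r_{y_j}(\omega)/(M\rho(\omega))$. This has the form (2), with $c_j=y_j/2\Lambda$ and $b_j=-\|y_j\|^2/2-\ln Q(y_j)$.

Now let $H\in\mathcal H$ be arbitrary, and set $t_H(j)=f_H(y_j)$. The error is invariant under translating $H$, so we may assume $\|H\|\le2\Lambda$. Bayes' rule gives $f_H(y)=\mathbb E_\omega[r_yH]/\bar r_y$. Consequently,
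$$e(y):=\mathbb E_\omega\big[r_y\|H-f_H(y)\|^2\big]=\mathbb E_\omega\big[r_y\|H\|^2\big]-\mathbb E_{\omega,\omega'}\big[\kappa_y\langle H(\omega),H(\omega')\rangle\big].$$
By (6), $\int e(y)Q(y)\,dy\le\varepsilon^2/2$. The last expression is linear in $r_y$ and $\kappa_y$, with coefficients bounded by $4\Lambda^2$. Therefore
$$\frac1M\sum_je(y_j)\le\varepsilon^2/2+4\Lambda^2(\alpha+\beta).$$

This sum weights the index $j$ by $r_{y_j}(\omega)/M$. For each $\omega$, these weights differ from the probabilities $\Pr[J=j\mid\omega]$ by a total of $|1-\rho(\omega)|$. Since $\|H-t_H(j)\|\le2\Lambda$, we obtain
$$\mathbb E\|H(\omega)-t_H(J)\|^2\le\frac{\varepsilon^2}2+4\Lambda^2(\alpha+\beta)+4\Lambda^2\alpha\le\frac{\varepsilon^2}2+\frac{16\Lambda^2W}{\sqrt M}.$$
Take $M=2^s$ with $s=\lceil2\log_2(32\Lambda^2W/\varepsilon^2)\rceil$. The error is then at most $\varepsilon^2$. By (5) and $\varepsilon\le\Lambda$,
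$$s\le11+4\log_2(\Lambda/\varepsilon)+29\,d\Lambda^2/\varepsilon^2\le40\,d\Lambda^2/\varepsilon^2.\qquad∎$$

## C Proof of Theorem 4.2

All our lower bounds use the mean setting, with $\mathbf A$ the mean over the neighbors of a node. By comparing volumes, the unit ball of $\mathbb R^d$ contains at least $\delta^{-d}$ points at mutual distance at least $\delta$.

**Lemma C.1.** *For $0<\eta<1$, there are at least $(b^\eta/2)^k$ words of length $k$ over $b$ letters such that any two agree in at most $\eta k$ positions.*

*Proof.* At most $2^kb^{(1-\eta)k}$ words agree with a given word in more than $\eta k$ positions. Choose words greedily. ∎

**Lemma C.2.** *Let $\mathcal D$ be uniform on $N$ instances. Suppose that a feature $J$ takes at most $M$ values, and that every function from these instances to $\{\pm2\varepsilon\}$ is approximated by a table $t(J)$ with root-mean-square error at most $\varepsilon$. Then $M\ge N/4$.*

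*Proof.* Let $p(\omega,j)\le1/N$ be the joint law of $\omega$ and $J$, and let $p(j)$ be its marginal. Consider the target $2\varepsilon\xi_\omega$. We may clip its table to $[-2\varepsilon,2\varepsilon]$. Then $|2\varepsilon\xi_\omega-t(j)|=2\varepsilon-\xi_\omega t(j)$, so
$$\varepsilon\ge2\varepsilon\Big(1-\sum_j\Big|\sum_\omega p(\omega,j)\xi_\omega\Big|\Big).$$
Averaging over uniform signs gives
$$\frac12\le\sum_j\Big(\sum_\omega p(\omega,j)^2\Big)^{1/2}\le\sum_j\sqrt{p(j)/N}\le\sqrt{M/N}.\qquad∎$$

Both architectures below end with a map of budget $1$. It suffices to find $N\ge2^{10^{-4}d\Lambda^2/\varepsilon^2}$ instances whose inputs to this map are at mutual distance at least $4\varepsilon$. By (T3), the map can then assign them arbitrary values in $\{\pm2\varepsilon\}$, and Lemma C.2 applies.

**A single aggregation.** Suppose $d\ge4\log_2(\Lambda/\varepsilon)$. Use $\phi_1(\mathbf A\phi_0(\mathbf X))$, where $\phi_0$ has budget $\Lambda$. Let $U$ be a $\frac12$-separated set of $2^d$ features. Define $\phi_0(u)=\Lambda e_u/\sqrt8$ on $U$, with orthonormal vectors $e_u$, and extend it by (T3).

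Let $k=\lfloor\Lambda^2/(128\varepsilon^2)\rfloor$, so that $1\le k\le2^{d/2}/128$. Choose $k$ disjoint blocks in $U$, each of size $b=\lfloor2^d/k\rfloor\ge4\cdot2^{d/2}$. A word of length $k$ selects one feature from each block. Lemma C.1 with $\eta=\frac12$ gives
$$N\ge(b/4)^{k/2}\ge2^{dk/4} \tag{7}$$
sets $S\subset U$ of size $k$ whose symmetric differences have size at least $k$.

For each $S$, take the center of a star whose leaves carry the features in $S$. The aggregated vectors are at mutual distance at least $\Lambda/\sqrt{8k}\ge4\varepsilon$. Finally, $dk/4\ge d\Lambda^2/(1024\varepsilon^2)$.

**Arbitrary $d$.** Let $k=\lfloor\Lambda^2/(48\varepsilon)^2\rfloor\ge1$. Use $\phi\big(\sum_{t=1}^k\phi_t(\mathbf A^t\mathbf X)\big)$, where each $\phi_t$ has budget $\Lambda/k$. Let $\phi_t$ multiply its argument by $\Lambda/k$ and place it in the $t$th block of $\mathbb R^{kd}$.

Apply Lemma C.1 to a $\frac18$-separated alphabet of $8^d$ features. This gives $N\ge2^{dk/2}$ words $(x_1,\dots,x_k)$, any two of which differ in at least $k/2$ positions. For each word, take the root of a complete $D$-ary tree of height $k$ whose nodes at depth $t$ have feature $x_t$.

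As $D\to\infty$, the value of $\mathbf A^t\mathbf X$ at the root tends to $x_t$. The limiting inputs to $\phi$ are at mutual distance at least $\Lambda/(8\sqrt{2k})>4\varepsilon$, so a sufficiently large $D$ works. Here $dk/2\ge d\Lambda^2/(9216\varepsilon^2)$. ∎

## D Proof of Theorem 4.3

**Upper bound.** Call two instances *far* if some $h\in\mathcal H$ differs on them by more than $\varepsilon$. Let $P$ be a maximal set of pairwise far instances. It is finite because $\mathcal H$ is a finite set of bounded functions. Encode $\omega$ by the first member of $P$ that is not far from it, and let $t_h$ evaluate $h$ on that member. It remains to bound $x=\log_2|P|$. We may assume $x\ge2$.

Put $\ell=\lceil\log_2x\rceil$ and $\delta=\varepsilon/(2\ell+2)$. A *cut* is a pair $(h,a)\in\mathcal H\times\mathbb Z$. Its two sides are $\{h\le a\delta\}$ and $\{h\ge(a+1)\delta\}$.

**Lemma D.1.** *Every $T\subseteq P$ with $|T|\ge2$ has a cut whose sides $T^-,T^+$ in $T$ are nonempty and satisfy $\sqrt{|T^-|}+\sqrt{|T^+|}\ge\sqrt{|T|}$.*

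*Proof.* Choose $h$ with two values on $T$ that differ by more than $\varepsilon$, and let $u$ be a median of $h$ on $T$. By symmetry, assume that some value exceeds $u+\varepsilon/2$. Put $a=\lceil u/\delta\rceil$, and let $p_j$ be the fraction of $T$ on which $h>(a+j)\delta$. Then $p_0\le\frac12$. Since $(a+\ell)\delta<u+\varepsilon/2$, we also have $p_\ell\ge1/|P|$.

If $p_{j+1}<p_j^2$ for all $j<\ell$, then $p_\ell<2^{-2^\ell}\le1/|P|$, a contradiction. So $\sqrt{p_{j+1}}\ge p_j>0$ for some $j<\ell$. The cut $(h,a+j)$ works because $\sqrt{1-p_j}+\sqrt{p_{j+1}}\ge1$. ∎

Say that $T$ *shatters* a set of cuts if, for every choice of one side of each cut, some member of $T$ lies on all the chosen sides. Let $\operatorname{sh}(T)$ count the shattered sets, including the empty set. We claim that $\operatorname{sh}(T)\ge\sqrt{|T|}$ for every nonempty $T\subseteq P$.

This is clear when $|T|=1$. Otherwise take the cut $c$ from Lemma D.1. A set shattered by $T^-$ or by $T^+$ is shattered by $T$ and does not contain $c$. If it is shattered by both, its union with $\{c\}$ is also shattered by $T$. Thus $\operatorname{sh}(T)\ge\operatorname{sh}(T^-)+\operatorname{sh}(T^+)$, and the claim follows by induction.

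Suppose that $P$ shatters $v$ cuts $(h_i,a_i)$. Subtracting the constants $(a_i+\frac12)\delta$ from the $h_i$ does not change the left side of (4), so
$$v\delta/2\le\sqrt{\pi/2}\,\Lambda\sqrt{vd}.$$
Hence $v\le v_0:=2\pi d\Lambda^2/\delta^2$. By the diameter bound, at most $2^{q+1}\Lambda/\delta$ cuts have two nonempty sides. Therefore
$$2^{x/2}\le\operatorname{sh}(P)\le(1+2^{q+1}\Lambda/\delta)^{v_0}.$$
Since $1/\delta=O(\log x)/\varepsilon$, this gives $x=O(B\log^3x)$. It follows that $x=O(B\log^3(2B))$.

**Lower bound.** Use the stars of Appendix C with $k=\lfloor cq\Lambda^2/\varepsilon^2\rfloor$, where $c\le1/128$ is a small absolute constant. For large $C$, the hypotheses give $1\le k\le2^{d/2}/128$, so (7) holds.

For $f:U\to\{\pm1\}$, the function $\Lambda f/4$ is $\Lambda$-Lipschitz. Let $h_f$ be the mean of an extension of this function over the neighbors of a node. For uniformly random $f$, the difference of $h_f$ on two of the stars is $\Lambda/(4k)$ times a sum of between $k$ and $2k$ independent signs. It exceeds $2\varepsilon$ when that sum exceeds $8k\varepsilon/\Lambda$, which is at most $k/6$. By the standard lower bound on binomial tails, this has probability at least $c_1\exp(-c_2k\varepsilon^2/\Lambda^2)$, for absolute constants $c_1,c_2>0$. This is at least $2^{-q/2}$ when $c$ is small and $C$ is large.

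Draw $2^q$ independent functions $f$. There are at most $2^{2dk}$ pairs of stars. The probability that some pair is not separated by more than $2\varepsilon$ is therefore at most $2^{2dk}\exp(-2^{q/2})$. This is less than one for large $C$, since $2dk\le2q\,2^{2q/C}<2^{q/2}$. For a successful draw, the stars must all receive different features, which requires $dk/4=\Omega(B)$ bits. ∎

## E Proof of Theorem 4.4

Put $k_0=2^{32}$, $k_{l+1}=2^{k_l/2}$ and $\eta_l=2/\log_2k_l$. Put $\delta_0=\frac12$ and $\delta_{l+1}=(1-3\eta_l)\delta_l$. Since $\sum_l\eta_l<\frac18$, every $\delta_l$ exceeds $\frac14$. Write $\mathbf G^{(0)}=\mathbf X$ and $\mathbf G^{(l+1)}=\mathbf A\phi_l(\mathbf G^{(l)})$.

By induction on $l$, we construct $k_l^2$ attributed rooted trees $\tau$ of height $l$, together with sets $R_\tau$ at mutual distance at least $\delta_l$. They have the following property. Whenever $\tau$ stands alone, or is attached to a larger graph by one edge at its root, the value of $\mathbf G^{(l)}$ at that root lies in $R_\tau$.

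For $l=0$, take $2^{64}$ single nodes with $\frac12$-separated features. For the inductive step, divide the trees into $k_l$ blocks of size $k_l$. Since $k_l^{\eta_l}=4$, Lemma C.1 gives $2^{k_l}=k_{l+1}^2$ sets $S$ of $k_l$ trees, any two of which share at most $\eta_lk_l$ trees.

Give $\phi_l$ one coordinate for each $S$. On $R_\tau$, let this coordinate equal $\delta_l$ if $\tau\in S$, and $0$ otherwise. Extend each coordinate by (T3) and clip it to $[0,\delta_l]$. The resulting map is $1$-Lipschitz into the maximum norm.

For each $S$, join a new root with feature $0$ to the roots of the trees in $S$. An additional neighbor of the new root has weight at most $1/(k_l+1)\le\eta_l$. So, at the new root, coordinate $S$ of $\mathbf G^{(l+1)}$ is at least $(1-\eta_l)\delta_l$, and every other coordinate is at most $2\eta_l\delta_l$. These inequalities define sets $R_S$ at mutual distance at least $\delta_{l+1}$, which completes the induction.

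The last map $\phi_L$ can assign arbitrary values in $\{\pm\frac18\}$ to the $k_L^2$ roots at height $L$. By Lemma C.2, any feature needs at least $\log_2k_L^2-2=k_{L-1}-2$ bits. The numbers $u_l=k_l/4$ satisfy $u_0\ge2$ and $u_{l+1}\ge2^{u_l}$. Hence $k_{L-1}-2\ge u_{L-1}\ge\operatorname{tow}(L)$. ∎

## F Proofs of Proposition 4.5 and Corollary 4.6

**Proposition 4.5.** Regard $h_1,\dots,h_m$ as the sample, and regard each pair of instances as the function $h\mapsto|h(\omega)-h(\omega')|$. By (T4) and (4), each one-sided supremum has expectation at most
$$\frac2m\,\mathbb E\sup_{\omega,\omega'}\sum_i\xi_i\big(h_i(\omega)-h_i(\omega')\big)\le4\sqrt{\pi/2}\,\Lambda\sqrt{d/m}.$$
Both one-sided suprema are nonnegative, as $\omega=\omega'$ shows. The two-sided supremum is therefore at most their sum, and $8\sqrt{\pi/2}<11$. ∎

**Corollary 4.6.** By (T4), it suffices to show that, for any fixed $\omega_1,\dots,\omega_n$,
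$$\mathcal R:=\frac1n\mathbb E\sup_h\sum_i\xi_ih(\omega_i)\le10\Lambda\sqrt{d/\log_2n}.$$
Put $\varepsilon=\Lambda\sqrt{80d/\log_2n}$. If $\varepsilon>\Lambda$, the bound follows from $\mathcal R\le\Lambda$.

Otherwise apply Theorem 4.1 to the empirical distribution. The feature takes $M\le\sqrt n$ values, with probabilities $p(j\mid\omega)$, and we may clip all tables to $[-\Lambda,\Lambda]$. By Jensen's inequality, every $h$ is within empirical mean absolute distance $\varepsilon$ of $\sum_jp(j\mid\cdot)\,t_h(j)$. Hence
$$\mathcal R\le\varepsilon+\frac\Lambda n\sum_j\Big(\sum_ip(j\mid\omega_i)^2\Big)^{1/2}\le\varepsilon+\Lambda\sqrt{M/n}\le\varepsilon+\Lambda n^{-1/4}\le10\Lambda\sqrt{d/\log_2n}.$$

For the lower bound, take the uniform distribution on the $N$ instances of Appendix C, and choose a uniformly random target with values in $\{\pm2\varepsilon\}$. If $n<N/2$, a test instance is unseen with probability greater than $\frac12$. On an unseen instance, any prediction has expected absolute error at least $2\varepsilon$. Thus some target has expected error greater than $\varepsilon$. ∎
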